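# On Local Bases for the Singular Neumann Problem in Linear Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure traction problem of linear elasticity is positive definite on the displacements orthogonal to the rigid motions. This formulation is usually set aside because the constraint is global and the obvious bases give dense matrices. We determine how well conditioned a sparse discretization of it can be. The setting is a Lipschitz polyhedron with fixed Lamé constants, and Lagrange elements of fixed degree on shape-regular, quasi-uniform meshes of size $h$. We construct a basis of the constrained space whose supports have diameter $O(h)$ and whose stiffness matrix has condition number $O(h^{-4})$, and we prove that no such basis has a better order. More generally, let $H$ lie between a fixed multiple of $h$ and the diameter of the body. Among bases with boundedly many nonzero coefficients per row and column and supports of diameter at most $H$, the optimal order is $h^{-2}H^{-2}$. Bases of bounded bandwidth give at least $h^{-6}$. An example shows that the upper bound does not extend to locally refined meshes.

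## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be an elastic body loaded by a volume force $f$ and a surface force $g$, with no prescribed displacement. The equilibrium equations are

$$
-\nabla\cdot\sigma(u)=f\ \text{ in }\Omega,\qquad \sigma(u)\,\mathsf n=g\ \text{ on }\partial\Omega,\qquad \sigma(u)=2\mu\epsilon(u)+\lambda(\nabla\cdot u)I, \tag{1.1}
$$

where $\mu>0$, $\lambda\ge0$, $\epsilon(u)$ is the symmetric gradient and $\mathsf n$ is the outer normal. The kernel is the six-dimensional space $Z$ of rigid motions $z(x)=t+\omega\times x$. Let $Z^\perp$ be its $L^2$ orthogonal complement in $V=[H^1(\Omega)]^3$, and let $\ell\in V'$ be the load. A well-posed version of (1.1) is to find $u\in Z^\perp$ with

$$
a(u,v):=2\mu(\epsilon(u),\epsilon(v))+\lambda(\nabla\cdot u,\nabla\cdot v)=\langle \ell,v\rangle\qquad\forall v\in Z^\perp. \tag{1.2}
$$

Kuchta, Mardal and Mortensen [13] observed that pinning nodes, or projecting in the Euclidean inner product, can destroy the convergence of finite element solutions of (1.1). They analyzed several convergent alternatives, whose matrices are indefinite, singular, or dense though cheap to apply. In [13, §4] they rule out a direct discretization of (1.2) on the ground that it gives a dense system. Density, however, depends on the basis chosen for the constrained space. We ask whether the basis can be local, as finite element bases normally are, and at what cost in conditioning.

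Choosing such a basis is the null-space method of linear algebra. For the Neumann Laplacian it is discussed by Bochev and Lehoucq [7]. Sparse null-space bases have been studied since [6, 10], and for a few dense constraints by Howell [12] and by Scott and Tůma [15]. The usual source of sparsity is to couple each unknown to a few neighbors in an ordering, which leads to banded bases. Sparse bases are known to be prone to ill-conditioning; see [2] for bases built from spanning trees. Wavelets with vanishing moments [11] are well conditioned, but their supports have all sizes up to that of $\Omega$ and their overlap is unbounded. Orthonormal bases for even one dense constraint in $\mathbb R^n$ need at least of the order of $n\log n$ nonzeros [9]. We know of no earlier result identifying the best conditioning of a local basis.

We settle this question for shape-regular, quasi-uniform meshes of a Lipschitz polyhedron. Let $\mathbf M_\Psi$ and $\mathbf A_\Psi$ be the mass and stiffness matrices of a basis $\Psi$ of the constrained finite element space. Consider bases with a bounded number of nonzero coefficients per row and column and with supports of diameter at most $H$, where $C_0h\le H\le\operatorname{diam}\Omega$. Then

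$$
\inf_\Psi\kappa(\mathbf M_\Psi)\simeq H^{-2},\qquad \inf_\Psi\kappa(\mathbf A_\Psi)\simeq h^{-2}H^{-2}, \tag{1.3}
$$

and a single basis attains both orders. Thus (1.2) does have a sparse positive definite discretization with local basis functions. The price of locality is exactly the step from $h^{-2}$ to $h^{-4}$ in the condition number.

The difficult half of (1.3) is the construction. Local functions that span the constrained space are easy to find, but they are highly redundant, and a basis must have exactly the right number of elements without losing stability. We achieve this with the lattice Hodge–Dirac operator [5, 14], coupled to a rotation variable as in Cosserat elasticity and in methods with weakly imposed symmetry [3]. Expander graphs keep the basis sparse when $H\gg h$.

Notation and the banded case occupy §2, and the lower bounds are proved in §3. The lattice operator is built in §4 and turned into a finite element basis in §5. Locally refined meshes are the subject of §6, and §7 concludes.

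## 2. Preliminaries

Throughout, $\Omega$ is a bounded, connected Lipschitz polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_1$ for the $H^1$ norm. The Euclidean norm of a vector is $|\cdot|$, matrix norms are spectral, and $\kappa$ is the spectral condition number.

Except in §6, the meshes are conforming, tetrahedral, shape-regular and quasi-uniform, with largest element diameter $h$. The space $V_h\subset V$ consists of continuous piecewise polynomials of a fixed degree $r\ge1$. As scalar basis functions $\phi_i$ we take the piecewise linear hat functions at the vertices and, if $r>1$, the Lagrange functions of degree $r$ at the other nodes. A function $v=\sum_i v_i\phi_i$, $v_i\in\mathbb R^3$, has coefficient vector $\mathbf v\in\mathbb R^n$, where $n\simeq h^{-3}$.

The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$, $r$ and the mesh quality, and also on $\lambda,\mu$ when the form $a$ is involved.

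Set $X_h=V_h\cap Z^\perp$. Since $Z\subset V_h$, this space has dimension $n-6$. Scaling, Korn's inequality and the inverse inequality give

$$
\|v\|^2\simeq h^3|\mathbf v|^2\quad(v\in V_h),\qquad \|v\|_1^2\lesssim a(v,v)\lesssim h^{-2}\|v\|^2\quad(v\in X_h). \tag{2.1}
$$

For a basis $\Psi=\{\psi_j\}$ of $X_h$, let $\mathbf B\in\mathbb R^{n\times(n-6)}$ have the coefficient vectors of the $\psi_j$ as columns. Then $\mathbf M_\Psi=\mathbf B^\top\mathbf M\mathbf B$ and $\mathbf A_\Psi=\mathbf B^\top\mathbf A\mathbf B$, where $\mathbf M$ and $\mathbf A$ are the mass and stiffness matrices of $V_h$.

The *width* of $\Psi$ is $\max_j\operatorname{diam}\operatorname{supp}\psi_j$. We call $\Psi$ *$s$-sparse* if $\mathbf B$ has at most $s$ nonzeros in each row and column. In that case $\mathbf A_\Psi$ has $O(s^2)$ nonzeros per row.

If the columns of $\mathbf B$ have at most $s$ nonzeros, then $|\operatorname{supp}\psi_j|\lesssim sh^3$. Hölder's inequality, the embedding $H^1\subset L^6$ and (2.1) then give

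$$
\|\psi_j\|_{L^q}\lesssim (sh^3)^{1/q-1/6}\,\lambda_{\max}(\mathbf A_\Psi)^{1/2},\qquad q=1,2. \tag{2.2}
$$

All our lower bounds use the following observation.

**Lemma 2.1.** *Let $v\in X_h$, and let $\varphi$ be a linear functional on $V_h$ with $\varphi(v)\ne0$. Then*

$$
\lambda_{\min}(\mathbf A_\Psi)\le \frac{a(v,v)}{\varphi(v)^2}\sum_j\varphi(\psi_j)^2,\qquad
\lambda_{\min}(\mathbf M_\Psi)\le \frac{\|v\|^2}{\varphi(v)^2}\sum_j\varphi(\psi_j)^2 .
$$

*Proof.* Write $v=\sum_jc_j\psi_j$. Then $\varphi(v)^2\le|\mathbf c|^2\sum_j\varphi(\psi_j)^2$. Insert $\mathbf c$ in the Rayleigh quotients. ∎

To motivate the construction we first show what bandedness costs.

**Example 2.2.** Number the $n$ unknowns in any order, and suppose that the nonzeros of each column of $\mathbf B$ lie in $b$ consecutive rows. We claim that

$$
\kappa(\mathbf A_\Psi)\gtrsim b^{-11/3}h^{-6}.
$$

We may assume that $h$ is small. Let $\mathbf w$ represent the functional $v\mapsto(v,e_1)$, so that $\mathbf w^\top\mathbf B=0$ and $|w_i|\lesssim h^3$. We have $w_i\simeq h^3$ for the $N\simeq h^{-3}$ indices belonging to first components of hat functions. Let $Nt_i$ be the number of these indices not exceeding $i$.

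Membership in $X_h$ imposes six linear conditions. Hence there is a polynomial $\pi$ of degree at most six, with $\max_{[0,1]}|\pi|=1$, such that $\mathbf v=(\pi(t_i)w_i)_i$ represents a function $v\in X_h$. Equivalence of norms on these polynomials gives $|\pi'|\lesssim1$ on $[0,1]$ and $|\mathbf v|^2\simeq h^3$. By (2.1), $a(v,v)\lesssim h^4$.

Take $\varphi(u)=\mathbf v^\top\mathbf u$. On the nonzeros of a column $\mathbf b_j$, the values $\pi(t_i)$ vary by $O(bh^3)$. Since $\mathbf w^\top\mathbf b_j=0$, estimates (2.1) and (2.2) yield

$$
\varphi(\psi_j)^2\lesssim b^3h^{12}|\mathbf b_j|^2\lesssim b^{11/3}h^{11}\lambda_{\max}(\mathbf A_\Psi).
$$

Summing over $j$ and applying Lemma 2.1 gives $\lambda_{\min}(\mathbf A_\Psi)\lesssim b^{11/3}h^6\lambda_{\max}(\mathbf A_\Psi)$, as claimed.

## 3. Lower bounds

A function of small support that is orthogonal to the translations is almost orthogonal to every smooth field. Smooth fields therefore need large coefficients. This is the familiar cancellation argument for functions with a vanishing moment.

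**Theorem 3.1.** *Every basis $\Psi$ of $X_h$ of width at most $H$ satisfies $\kappa(\mathbf M_\Psi)\gtrsim H^{-2}$. If, in addition, each column of $\mathbf B$ has at most $s$ nonzeros, then*

$$
\kappa(\mathbf A_\Psi)\gtrsim s^{-5/3}h^{-2}H^{-2}.
$$

*Proof.* Let $v$ be the $L^2$ projection of $x_1e_1$ onto $Z^\perp$. It is a nonzero affine field, independent of $h$, and it belongs to $X_h$. We apply Lemma 2.1 with $\varphi=(\cdot,v)$.

For $k\in\mathbb Z$, let $g_k=(x_1-kH)e_1$ where $kH\le x_1\le(k+2)H$, and $g_k=0$ elsewhere. Then $|g_k|\le2H$ and $\sum_k\|g_k\|^2\le8H^2|\Omega|$. Each $\psi_j$ is supported in one of these slabs, say the one with index $k(j)$. Since $\psi_j\perp Z$,

$$
(\psi_j,v)=(\psi_j,g_{k(j)}).
$$

Every $g\in L^2$ satisfies $\sum_j(\psi_j,g)^2\le\lambda_{\max}(\mathbf M_\Psi)\|g\|^2$. Grouping the indices by slab, we obtain

$$
\sum_j(\psi_j,v)^2\le8H^2|\Omega|\,\lambda_{\max}(\mathbf M_\Psi),
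$$

which proves the first bound. For the second, (2.2) gives

$$
\sum_j(\psi_j,v)^2\le4H^2\sum_j\|\psi_j\|_{L^1}^2\lesssim s^{5/3}h^2H^2\lambda_{\max}(\mathbf A_\Psi).\qquad∎
$$

Rescaling the basis functions changes neither width nor sparsity, so diagonal preconditioning cannot improve these bounds. The second bound needs some sparsity hypothesis, since an $a$-orthonormal basis has $\kappa(\mathbf A_\Psi)=1$.

## 4. A lattice equilibrium operator

Fix an integer $m\ge1$ and put $\eta=1/m$. We construct an injective difference operator on a lattice of spacing $\eta$. Its range consists exactly of the data with zero net force and torque, and its inverse has norm $O(\eta^{-1})$.

### 4.1. The Hodge–Dirac operator

Let $Q=[0,1]^3$ and $\Lambda=\{0,\dots,2m\}^3$. A point $\nu\in\Lambda$ labels the cell with center $\nu/2m$ in the cubical grid of spacing $\eta$ on $Q$. The dimension of the cell is the number of odd coordinates of $\nu$. Thus $\Lambda$ splits into vertices $\Lambda_0$, edges $\Lambda_1$, faces $\Lambda_2$ and cubes $\Lambda_3$.

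Let $C^k$ be the space of $\mathbb R^3$-valued functions on $\Lambda_k$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$. Put $C^{\rm ev}=C^0\oplus C^2$ and $C^{\rm od}=C^1\oplus C^3$.

On functions on $\{0,\dots,2m\}$, define $(\partial u)(i)=u(i+1)-u(i-1)$ for odd $i$ and $(\partial u)(i)=0$ for even $i$. Let $(Ju)(i)=(-1)^iu(i)$. The coboundary operator, acting on each of the three components, is

$$
d=\partial\otimes I\otimes I+J\otimes\partial\otimes I+J\otimes J\otimes\partial .
$$

It maps $C^k$ to $C^{k+1}$, and $d^2=0$. For $u\in C^0$ and an edge $\nu$ with endpoints $\nu^\pm$, we have $(du)_\nu=u_{\nu^+}-u_{\nu^-}$. Let $D:C^{\rm od}\to C^{\rm ev}$ be the restriction of $d+d^\top$. The following facts are classical.

**Lemma 4.1.** *We have $|D\tau|\ge\eta|\tau|$ for all $\tau\in C^{\rm od}$. The range of $D$ is the orthogonal complement of the constants in $C^0$, so $\dim C^{\rm ev}-\dim C^{\rm od}=3$. If $u\in C^0$ has mean zero, then $|du|\ge\eta|u|$.*

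*Proof.* The operator $J$ anticommutes with $\partial+\partial^\top$. Hence $(d+d^\top)^2$ is the sum of three copies of $(\partial+\partial^\top)^2$, one acting in each coordinate. The latter has eigenvalues $4\sin^2\frac{\pi k}{2m+2}$, $0\le k\le m$, and its kernel is spanned by the indicator of the even points.

The kernel of the symmetric operator $d+d^\top$ therefore consists of the constants in $C^0$. Its other eigenvalues have modulus at least $2\sin\frac{\pi}{2m+2}\ge\eta$. Since it interchanges $C^{\rm ev}$ and $C^{\rm od}$, all the assertions follow. ∎

### 4.2. A lattice Korn inequality

The next lemma, proved in Appendix A, lets us use the same lattice whatever the topology of $\Omega$.

**Lemma 4.2.** *There are a triangulation $\mathcal K$ of $Q$ and a continuous map $F:Q\to\overline\Omega$ that is affine and injective on each $K\in\mathcal K$. The tetrahedra $F(K)$ cover $\overline\Omega$ and have disjoint interiors.*

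We fix $F$, which is Lipschitz, and place the vertex $y\in\Lambda_0$ at $q_y=F(y/2m)$. Define $S:C^0\to C^1$ by

$$
(S\rho)_\nu=\eta^{-1}\rho_{\nu^-}\times(q_{\nu^+}-q_{\nu^-}),
$$

so that $\|S\|\lesssim1$. For a displacement $u\in C^0$ and a scaled rotation $\rho\in C^0$, set

$$
E(u,\rho)^2=|du-S\rho|^2+|d\rho|^2 .
$$

A rigid motion $z=t+\omega\times x$ is represented by $u^z_y=z(q_y)$ and $\rho^z_y=\eta\omega$. This representation is injective, and $E(u^z,\rho^z)=0$.

**Lemma 4.3.** *For all $u,\rho\in C^0$ there is $z\in Z$ such that*

$$
\eta|u-u^z|+|\rho-\rho^z|\lesssim E(u,\rho).
$$

*Proof.* We average local rigid motions, as in proofs of piecewise Korn inequalities [8]. Write $E=E(u,\rho)$ and put $z_y(x)=u_y+\eta^{-1}\rho_y\times(x-q_y)$. For an edge $\nu$,

$$
z_{\nu^+}(x)-z_{\nu^-}(x)=(du-S\rho)_\nu+\eta^{-1}(d\rho)_\nu\times(x-q_{\nu^+}).
$$

Let $R$ be a grid cube, and let $E_R^2$ be the contribution of its twelve edges to $E^2$. For any two vertices $y,y'$ of $R$ it follows that

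$$
|z_y-z_{y'}|+\eta|\nabla z_y-\nabla z_{y'}|\lesssim E_R\quad\text{on }F(R).
$$

Let $\chi_y$ be the trilinear hat functions of the grid, and set $U=\sum_y\chi_y\,(z_y\circ F)$. On $F(K)$ define $U_K=U\circ(F|_K)^{-1}$. Since the $\chi_y$ sum to one and $|\nabla\chi_y|\lesssim\eta^{-1}$, every vertex $y$ of $R$ satisfies

$$
|\nabla U_K-\nabla z_y|\lesssim\eta^{-1}E_R\quad\text{a.e. on }F(K\cap R). \tag{4.1}
$$

As $\nabla z_y$ is skew, (4.1) implies $\sum_K\|\epsilon(U_K)\|^2_{L^2(F(K))}\lesssim\eta E^2$. Korn's inequality on each of the fixed tetrahedra $F(K)$ gives $z_K\in Z$ with

$$
\|U_K-z_K\|^2_{H^1(F(K))}\lesssim\eta E^2 .
$$

If $K$ and $K'$ share a face, then $U_K=U_{K'}$ on its image. The $L^2$ norm on a triangle is a norm on $Z$, so the trace inequality gives $\|z_K-z_{K'}\|_1^2\lesssim\eta E^2$. Any two tetrahedra of $\mathcal K$ are joined by a chain of shared faces. We may therefore replace all the $z_K$ by a single $z$.

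Now combine this with (4.1), use $\sum_K|F(K\cap R)|\simeq\eta^3$, and sum over $R$:

$$
\eta^3\sum_y|\nabla z_y-\nabla z|^2\lesssim\eta E^2 .
$$

This says that $|\rho-\rho^z|\lesssim E$. Finally,

$$
d(u-u^z)=(du-S\rho)+S(\rho-\rho^z).
$$

Choose the translation part of $z$ so that $u-u^z$ has mean zero, and apply Lemma 4.1. ∎

### 4.3. The operator

Let

$$
\mathcal X=C^{\rm od}\times C^0\times C^{\rm od},\qquad \mathcal Y=C^{\rm ev}\times C^0\times C^{\rm ev}.
$$

By Lemma 4.1, $\dim\mathcal Y-\dim\mathcal X=6$. Superscripts $0,\dots,3$ denote components in $C^0,\dots,C^3$. Given $(\tau,\rho,\tilde\tau)\in\mathcal X$, put $\sigma=\tau^1-S\rho$ and define $G(\tau,\rho,\tilde\tau)=(\alpha,\beta,\gamma)\in\mathcal Y$ by

$$
\begin{aligned}
\alpha^0&=d^\top\sigma, &\qquad \alpha^2&=d\tau^1+d^\top\tau^3,\\
\beta&=-S^\top\sigma+d^\top d\rho, &\qquad \gamma&=D\tilde\tau+\eta\rho .
\end{aligned} \tag{4.2}
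$$

Here $\alpha^0$ and $\beta$ are the force and the scaled torque produced by the lattice stress $\sigma$ and the couple stress $d\rho$. The component $\alpha^2$ controls the self-equilibrated stresses. The component $\gamma$ controls the mean rotation, which the other equations do not see.

Let $\mathcal Y_0\subset\mathcal Y$ be the subspace of codimension six defined by

$$
\langle\alpha^0,u^z\rangle+\langle\beta,\rho^z\rangle=0\qquad\forall z\in Z. \tag{4.3}
$$

**Theorem 4.4.** *The operator $G$ is an isomorphism from $\mathcal X$ onto $\mathcal Y_0$, and*

$$
\eta|\xi|\lesssim|G\xi|\lesssim|\xi|\qquad\forall\xi\in\mathcal X .
$$

*It couples only cells at bounded distance in $\Lambda$.*

*Proof.* Locality and the upper bound are clear from (4.2). For any $u',\rho'\in C^0$,

$$
\langle\alpha^0,u'\rangle+\langle\beta,\rho'\rangle=\langle\sigma,du'-S\rho'\rangle+\langle d\rho,d\rho'\rangle. \tag{4.4}
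$$

Taking $(u',\rho')=(u^z,\rho^z)$ shows that the range lies in $\mathcal Y_0$. Since $\dim\mathcal X=\dim\mathcal Y_0$, it remains to prove the lower bound.

Let $\xi=(\tau,\rho,\tilde\tau)$ and $\delta=|G\xi|$. Decompose $\tau^1=du+\tau^\perp$ with $d^\top\tau^\perp=0$. Then $D(\tau^\perp,\tau^3)=(0,\alpha^2)$, and Lemma 4.1 gives

$$
|\tau^\perp|+|\tau^3|\lesssim\delta/\eta .
$$

Write $E=E(u,\rho)$, take $z$ from Lemma 4.3, and use (4.4) with $(u',\rho')=(u-u^z,\rho-\rho^z)$. Since $\sigma=du-S\rho+\tau^\perp$,

$$
E^2=\langle\alpha^0,u-u^z\rangle+\langle\beta,\rho-\rho^z\rangle-\langle\tau^\perp,du-S\rho\rangle\lesssim(\delta/\eta)E .
$$

Thus $E\lesssim\delta/\eta$.

Let $\bar\rho\in C^0$ be the constant function equal to the mean of $\rho$. Because $D\tilde\tau$ is orthogonal to the constants, $\eta|\bar\rho|\le|\gamma|$. Also $|\rho-\bar\rho|\le|\rho-\rho^z|\lesssim E$. Hence $|\rho|\lesssim\delta/\eta$, and in turn

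$$
|\tau^1|\le E+|S\rho|+|\tau^\perp|\lesssim\delta/\eta,\qquad |\tilde\tau|\le\eta^{-1}|\gamma-\eta\rho|\lesssim\delta/\eta .\qquad∎
$$

## 5. Construction of the basis

There are about $(\eta/h)^3$ mesh nodes for each lattice vertex. We first replicate $G$ that many times while keeping the codimension of its range equal to six. We then identify its outputs with finite element unknowns. For bases of width $O(h)$ one can take $p=1$ below, and §5.1 is not needed.

### 5.1. Replication

We use the existence of bounded-degree expanders of every size [1] in the following form. For each $p\ge1$ there is a symmetric matrix $\mathbf L_p\in\mathbb R^{p\times p}$, with $O(1)$ nonzeros per row, such that $\mathbf L_p\mathbf 1=0$ and the spectrum on $\mathbf 1^\perp$ lies in $[1,C]$. Here $C$ is absolute, and $\mathbf L_p$ is a scaled graph Laplacian.

**Lemma 5.1.** *If $p+1$ is a power of two, there is $\mathbf N\in\mathbb R^{p\times(p-1)}$ with range $\mathbf 1^\perp$, with $O(1)$ nonzeros per row and column, and with all singular values $\simeq1$.*

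*Proof.* Index the rows by the vertices of a complete binary tree, and the columns by the vertices other than the root. For a vertex $i$ on level $k\ge1$, set

$$
\mathbf Ne_i=e_{\operatorname{parent}(i)}-e_i+4\mathbf L_{2^k}e_i,
$$

where $\mathbf L_{2^k}$ acts within level $k$. The columns sum to zero, and the sparsity and the upper bound are clear.

Let $\mathbf 1_k$ be the indicator of level $k$, normalized to unit length. Then $\mathbf N\mathbf 1_k=\sqrt2\,\mathbf 1_{k-1}-\mathbf 1_k$. So $|\mathbf N\mathbf c|\ge(\sqrt2-1)|\mathbf c|$ if $\mathbf c$ is constant on each level.

If $\mathbf c$ sums to zero on each level, then so does $\mathbf N\mathbf c$, and $|\mathbf N\mathbf c|\ge(4-1-\sqrt2)|\mathbf c|$. These two subspaces are orthogonal complements and have orthogonal images. The lower bound follows, and counting dimensions gives the range. ∎

We regard an element of $\mathcal Y\otimes\mathbb R^p$ as a list $(Y_1,\dots,Y_p)$ of elements of $\mathcal Y$.

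**Lemma 5.2.** *If $p+1$ is a power of two, there is a matrix $\widehat G$ of full column rank whose range is*

$$
\Big\{(Y_1,\dots,Y_p):\ \sum_kY_k\in\mathcal Y_0\Big\}.
$$

*It has $O(1)$ nonzeros per row and column, and its singular values lie between $c\eta$ and $C$, with $c,C\simeq1$. The nonzeros of each column belong to cells at bounded distance from one another in $\Lambda$.*

*Proof.* For $\nu\in\Lambda\setminus\{0\}$, interchange the values $2i-1$ and $2i$ in the first nonzero coordinate of $\nu$. This is the standard Morse matching of the cube. It pairs each cell of odd dimension with an adjacent cell of even dimension and leaves only the origin unpaired.

Use this pairing to match the coordinates of $\tau$ with those of $\alpha$, and the coordinates of $\tilde\tau$ with those of $\gamma$. Match $\rho$ with $\beta$ identically. Let $\Pi:\mathcal X\to\mathcal Y$ be the resulting coordinate injection. Let $\Pi':\mathbb R^6\to\mathcal Y$ inject onto the six unmatched coordinates, which all sit at the origin. Define

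$$
\widehat G=\big[\ G\otimes I_p+(1+\|G\|)\,\Pi\otimes\mathbf L_p\ \ \big|\ \ \Pi'\otimes\mathbf N\ \big].
$$

Sparsity, locality and the upper bound are immediate.

Write an input as $(\xi,\zeta)$, with $\xi=\xi_0\otimes p^{-1/2}\mathbf 1+\xi_\perp$ and $\xi_\perp\in\mathcal X\otimes\mathbf 1^\perp$. Its image is the orthogonal sum

$$
G\xi_0\otimes p^{-1/2}\mathbf 1+Y_\perp,\qquad Y_\perp=\widehat G(\xi_\perp,\zeta)\in\mathcal Y\otimes\mathbf 1^\perp .
$$

Since $\Pi^\top\Pi'=0$,

$$
(\Pi^\top\otimes I_p)Y_\perp=\big(\Pi^\top G\otimes I_p+(1+\|G\|)\,I\otimes\mathbf L_p\big)\xi_\perp .
$$

The right-hand side has norm at least $|\xi_\perp|$. Thus $|\xi_\perp|\le|Y_\perp|$, and Lemma 5.1 then gives $|\zeta|\lesssim|Y_\perp|$. Theorem 4.4 gives $\eta|\xi_0|\lesssim|G\xi_0|$. This proves the lower bound.

The sum of the $p$ copies in the image is $\sqrt p\,G\xi_0\in\mathcal Y_0$. Since $\widehat G$ is injective and has six fewer columns than rows, its range is as stated. ∎

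### 5.2. Grouping the nodes

For a set $I$ of mesh nodes attached to a lattice vertex $y$, define $\Gamma_I:\mathbb R^{3|I|}\to\mathbb R^6$ by

$$
\Gamma_I(v_i)_{i\in I}=h^{-3}\sum_{i\in I}\Big(\int_\Omega\phi_i\,v_i\,dx,\ \ \eta^{-1}\int_\Omega\phi_i\,(x-q_y)\times v_i\,dx\Big).
$$

Expanding $z\in Z$ about $q_y$ shows that

$$
\Big(\sum_{i\in I}v_i\phi_i,\ z\Big)=h^3\,\Gamma_I(v_i)_{i\in I}\cdot(u^z_y,\rho^z_y). \tag{5.1}
$$

**Lemma 5.3.** *There is $c_0>0$ such that the following holds whenever $h\le c_0\eta$. For some $p\geq1$ with $p+1$ a power of two, the nodes can be partitioned into groups $I_{y,k}$, $y\in\Lambda_0$, $1\le k\le p$, such that*

1. *$9\le|I_{y,k}|\lesssim1$;*
2. *the nodes of $I_{y,k}$ lie within $O(\eta)$ of $q_y$;*
3. *the six singular values of $\Gamma_{I_{y,k}}$ are $\simeq1$.*

*Proof.* Let $Q_y$ be the intersection of $Q$ with the cube of side $\eta$ centered at $y/2m$. These boxes tile $Q$. For some $K\in\mathcal K$, the convex set $Q_y\cap K$ has volume $\gtrsim\eta^3$. Its surface area is at most $6\eta^2$, so it contains a ball of radius $\gtrsim\eta$. Hence $F(Q_y\cap K)$ contains an open ball $\mathcal B_y$ of radius $c_1\eta$, with $c_1\simeq1$. By Lemma 4.2 the balls $\mathcal B_y$ are pairwise disjoint.

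In $\mathcal B_y$ choose a concentric equilateral triangle of circumradius $c_1\eta/2$. For $u,\rho\in\mathbb R^3$ and $\tilde z(x)=u+\eta^{-1}\rho\times(x-q_y)$, we have

$$
|u|+|\rho|\le C_1\max_{\text{corners}}|\tilde z|,\qquad C_1\simeq1 .
$$

Put $\theta=\min(c_1/4,\,1/(4C_1))$. The inequality remains true with $2C_1$ in place of $C_1$ if each corner is moved by at most $2\theta\eta$.

If $h\le\theta\eta/2$, the ball of radius $\theta\eta$ about each corner contains at least $c_2(\eta/h)^3$ mesh vertices, with $c_2\simeq1$. Choose $c_0\le\theta/2$ so small that $c_2(\eta/h)^3\ge3$. Let $p$ be the largest integer for which $p+1$ is a power of two and $3p\le c_2(\eta/h)^3$. Then $p\simeq(\eta/h)^3$.

Give each group $I_{y,k}$ three mesh vertices from each of the three small balls. Every remaining node lies in some $F(Q_y)$; assign it to one such $y$. Only $O(p)$ nodes are assigned to each $y$, and we distribute them evenly among its $p$ groups. This proves the first two properties, and also $\|\Gamma_{I_{y,k}}\|\lesssim1$.

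For a mesh vertex $i$ in the group, the $i$th block of $\Gamma_{I_{y,k}}^\top(u,\rho)$ is

$$
h^{-3}\Big(\int_\Omega\phi_i\Big)\,\tilde z(\bar x_i),
$$

where $\bar x_i$ is the centroid of the hat function $\phi_i$. Here $h^{-3}\int_\Omega\phi_i\simeq1$, and $\bar x_i$ lies within $h$ of the vertex. Using one vertex from each small ball, we obtain $|\Gamma_{I_{y,k}}^\top(u,\rho)|\gtrsim|u|+|\rho|$. ∎

### 5.3. The optimal basis

**Theorem 5.4.** *There are constants $C_0$ and $s_0$, depending only on $\Omega$, $r$ and the mesh quality, with the following property. Whenever $C_0h\le H\le\operatorname{diam}\Omega$, the space $X_h$ has an $s_0$-sparse basis $\Psi$ of width at most $H$ such that*

$$
\kappa(\mathbf M_\Psi)\lesssim H^{-2},\qquad\kappa(\mathbf A_\Psi)\lesssim h^{-2}H^{-2}.
$$

*The basis does not depend on the Lamé constants.*

*Proof.* Suppose for now that $h\le c_0\eta$, and take the groups from Lemma 5.3.

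Assign each cell of even dimension to the lattice vertex obtained by rounding its coordinates down to even numbers. A vertex $y$ receives itself and at most three faces. It thereby receives at most $27$ scalar coordinates of $\mathcal Y$: the six coordinates $(\alpha^0_y,\beta_y)$ and at most $21$ others.

Complete each $\Gamma_{I_{y,k}}$ to a square matrix by appending, as rows, an orthonormal basis of its kernel. The square matrix has singular values $\simeq1$ and at least $27$ rows. Label its first six outputs as the coordinates $(\alpha^0_y,\beta_y)$ of the copy $Y_k$. Label the next outputs as the other coordinates of $Y_k$ assigned to $y$, and call the rest free. Together these blocks form an invertible matrix

$$
\mathbf T:\mathbb R^n\to(\mathcal Y\otimes\mathbb R^p)\times\mathbb R^{n_{\rm free}} .
$$

It is block diagonal up to permutations, with blocks of bounded size and singular values $\simeq1$.

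Sum (5.1) over all groups and compare with (4.3). This shows that $v\in X_h$ if and only if the copies in $\mathbf T\mathbf v$ satisfy $\sum_kY_k\in\mathcal Y_0$. By Lemma 5.2, the columns of

$$
\mathbf B=\mathbf T^{-1}\begin{pmatrix}\widehat G&0\\0&I\end{pmatrix}
$$

therefore represent a basis of $X_h$. This matrix has $O(1)$ nonzeros per row and column, and $\eta|\mathbf c|\lesssim|\mathbf B\mathbf c|\lesssim|\mathbf c|$. By (2.1),

$$
\kappa(\mathbf M_\Psi)\lesssim\eta^{-2},\qquad\kappa(\mathbf A_\Psi)\lesssim h^{-2}\eta^{-2}.
$$

Each column involves only groups whose lattice vertices are at bounded distance from one another. Since $F$ is Lipschitz, the width is at most $C_2\eta$ for some constant $C_2$.

Finally take $m=\lceil C_2/H\rceil$. Then $H/(C_2+\operatorname{diam}\Omega)\le\eta\le H/C_2$. So the width is at most $H$, we have $\eta\simeq H$, and $h\le c_0\eta$ holds with $C_0=(C_2+\operatorname{diam}\Omega)/c_0$. ∎

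**Corollary 5.5.** *Fix $s\ge s_0$ and let $C_0h\le H\le\operatorname{diam}\Omega$. Then (1.3) holds with the infima taken over $s$-sparse bases of width at most $H$, and with constants depending also on $s$. For $H=C_0h$, the infimum of $\kappa(\mathbf A_\Psi)$ over all bases of width at most $H$ is $\simeq h^{-4}$.*

*Proof.* Combine Theorems 3.1 and 5.4. For the last assertion, note that a function in $V_h$ whose support has diameter $O(h)$ has $O(1)$ nonzero coefficients. ∎

**Remark 5.6.** Let $\mathbf b$ be the load vector of any $\ell\in V'$, compatible or not. Solving the sparse positive definite system

$$
\mathbf B^\top\mathbf A\mathbf B\,\mathbf c=\mathbf B^\top\mathbf b
$$

gives the Galerkin solution $\mathbf B\mathbf c$ of (1.2). This is the same displacement as in the Lagrange multiplier method of [13, §3]. The two projectors of [13, §4.2] are built into the basis, since $\mathbf P\mathbf B=\mathbf B$ for the $L^2$ projector $\mathbf P$ onto $X_h$.

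## 6. Locally refined meshes

For $H=\operatorname{diam}\Omega$, Theorem 5.4 gives $\kappa(\mathbf A_\Psi)\lesssim n^{2/3}$. Without the constraint, this order survives local refinement: after diagonal scaling, $\mathbf A+\mathbf M$ has condition number $O(n^{2/3})$ on every shape-regular mesh [4]. We show that the analogous statement for sparse bases of $X_h$ is false.

Let $\Omega=(-1,1)\times(0,1)^2$ and $\Omega_-=\Omega\cap\{x_1<0\}$. Consider shape-regular meshes in which the elements meeting $\overline{\Omega}_-$ have diameter $\simeq h$, while only $O(h^{-2})$ nodes lie outside $\overline\Omega_-$. Meshes of local size $\simeq h+\max(x_1,0)$ have these properties. Again $n\simeq h^{-3}$.

**Theorem 6.1.** *On these meshes, every $s$-sparse basis of $X_h$, of any width, satisfies*

$$
\kappa(\mathbf A_\Psi)\gtrsim s^{-8/3}\,n .
$$

*Proof.* The field $v=x_1e_1$ belongs to $X_h$. Let $\varphi(u)=\int_{\Omega_-}u\cdot e_1\,dx$, so that $\varphi(v)=-1/2$.

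Only $O(h^{-2})$ of the $\phi_i$ have support not contained in $\overline\Omega_-$. If $\psi_j$ involves none of them, then $\varphi(\psi_j)=(\psi_j,e_1)=0$. By row sparsity, only $O(sh^{-2})$ basis functions remain.

For each of these, column sparsity gives $|\Omega_-\cap\operatorname{supp}\psi_j|\lesssim sh^3$. As in (2.2), it follows that $\varphi(\psi_j)^2\lesssim s^{5/3}h^5\lambda_{\max}(\mathbf A_\Psi)$. Hence

$$
\sum_j\varphi(\psi_j)^2\lesssim s^{8/3}h^3\lambda_{\max}(\mathbf A_\Psi),
$$

and Lemma 2.1 completes the proof. ∎

## 7. Conclusions

The formulation of the Neumann problem on the complement of the rigid motions need not lead to a dense system. On quasi-uniform meshes it has a basis that is as local as the usual one, up to a constant factor. The optimal condition number for such a basis is of order $h^{-4}$, whereas bases of bounded bandwidth give at least $h^{-6}$. Allowing supports of diameter $H$ at bounded sparsity improves the optimum to exactly the order $h^{-2}H^{-2}$. On locally refined meshes, sparsity alone can force a loss.

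These results concern the matrices before preconditioning, other than by diagonal scaling. The constants and the dependence on $s$ have not been optimized. We do not claim that the new bases give a faster solver than the preconditioned methods of [13].

## Appendix A. Proof of Lemma 4.2

Fix a triangulation of $\overline\Omega$. Removing its edges does not disconnect $\Omega$, so the graph that joins tetrahedra sharing a face is connected. Choose a spanning tree of this graph. Take disjoint copies of the tetrahedra and glue them only along the faces selected by the tree. The resulting complex $P$ is built from one tetrahedron by repeatedly attaching a new tetrahedron to a free face $\Delta$ of an old one, $K$.

Such a step does not change the piecewise linear type. Let $o$ be the vertex of $K$ opposite $\Delta$, and let $o'$ be the new vertex. Realize the union of the two tetrahedra as a convex bipyramid, and divide it into three tetrahedra around the segment $oo'$. Sending $o'$ to the barycenter of $\Delta$ and fixing the other vertices defines a piecewise affine homeomorphism of the bipyramid onto $K$. It is the identity on the other three faces of $K$, so it extends by the identity to the rest of the complex.

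By induction $P$ is piecewise linearly homeomorphic to a tetrahedron, and hence to $Q$. Choose a triangulation $\mathcal K$ of $Q$ on which a homeomorphism $Q\to P$ is simplicial onto a subdivision of $P$. Its composition with the natural map $P\to\overline\Omega$ is the required map $F$. ∎

## References

1. N. Alon, *Explicit expanders of every degree and size*, Combinatorica 41 (2021), 447–463.
2. M. Arioli, J. Maryška, M. Rozložník and M. Tůma, *Dual variable methods for mixed-hybrid finite element approximation of the potential fluid flow problem in porous media*, Electron. Trans. Numer. Anal. 22 (2006), 17–40.
3. D. N. Arnold, R. S. Falk and R. Winther, *Mixed finite element methods for linear elasticity with weakly imposed symmetry*, Math. Comp. 76 (2007), 1699–1723.
4. R. E. Bank and L. R. Scott, *On the conditioning of finite element equations with highly refined meshes*, SIAM J. Numer. Anal. 26 (1989), 1383–1394.
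5. P. Becher and H. Joos, *The Dirac–Kähler equation and fermions on the lattice*, Z. Phys. C 15 (1982), 343–365.
6. M. W. Berry, M. T. Heath, I. Kaneko, M. Lawo, R. J. Plemmons and R. C. Ward, *An algorithm to compute a sparse basis of the null space*, Numer. Math. 47 (1985), 483–504.
7. P. Bochev and R. B. Lehoucq, *On the finite element solution of the pure Neumann problem*, SIAM Rev. 47 (2005), 50–66.
8. S. C. Brenner, *Korn's inequalities for piecewise $H^1$ vector fields*, Math. Comp. 73 (2004), 1067–1087.
9. G.-S. Cheon and B. L. Shader, *Sparse orthogonal matrices and the Haar wavelet*, Discrete Appl. Math. 101 (2000), 63–76.
10. T. F. Coleman and A. Pothen, *The null space problem I. Complexity*, SIAM J. Algebraic Discrete Methods 7 (1986), 527–537.
11. W. Dahmen and R. Stevenson, *Element-by-element construction of wavelets satisfying stability and moment conditions*, SIAM J. Numer. Anal. 37 (1999), 319–352.
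12. J. S. Howell, *Prestructuring sparse matrices with dense rows and columns via null space methods*, arXiv:1508.06260.
13. M. Kuchta, K.-A. Mardal and M. Mortensen, *On the singular Neumann problem in linear elasticity*, arXiv:1609.09425.
14. P. Leopardi and A. Stern, *The abstract Hodge–Dirac operator and its stable discretization*, SIAM J. Numer. Anal. 54 (2016), 3258–3279.
15. J. Scott and M. Tůma, *A null-space approach for large-scale symmetric saddle point systems with a small and non zero (2,2) block*, Numer. Algorithms 90 (2022), 1639–1667.
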